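# Acceleration and stagnation of the nested restarting Lanczos method for the cubic regularization model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nested restarting Lanczos method of Jia, Liang, Shen and Zhang restarts the Lanczos process every $k$ steps and minimizes the cubic regularization model again over the last $p$ corrections. In experiments it costs little more than the unrestarted method. We show that, in exact arithmetic, nesting can fail even if no correction is ever discarded. For every even $k$ and all sufficiently large $\kappa/k^2$, there is a strongly convex model with condition number at most $\kappa$ on which the method with $p=\infty$, after a fast initial phase, stagnates for $\Omega(\kappa/k^2)$ cycles. To reach a certain very small tolerance it needs $\Omega(\kappa/k)$ matrix-vector products, whereas the unrestarted method needs $O(\sqrt\kappa)$. The same holds on positive definite linear systems for untruncated GMRESR and for flexible conjugate gradients with $k$ inner CG steps. In the other direction, consider convex models, $p=\infty$, fixed $k$, and an inner space augmented by at most the current iterate. If the inner polynomials are uniformly definite on the spectrum, we prove that any $\kappa^{1/2+o(1)}$ consecutive cycles reduce the error by a constant factor, however these polynomials vary. We also give a lower bound of $\Omega(\kappa/(k^2p))$ cycles for short memories.

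**Key words.** Cubic regularization, Lanczos process, Restarting, Nested Krylov methods, Flexible conjugate gradients, Worst-case convergence

**AMS subject classifications.** 90C30, 90C06, 65K05, 65F10

## 1 Introduction

Each step of the cubic regularization of Newton's method [3, 16] solves a problem

$$\min_{h\in\mathbb R^n}\Big\{m(h):=g^{\rm T}h+\frac12h^{\rm T}Hh+\frac\sigma3\|h\|^3\Big\}, \tag{1.1}$$

with $H$ symmetric and $\sigma>0$. For large $n$, the standard solver is the Lanczos method [3, 7], whose $\ell$th iterate $h_\ell$ minimizes $m$ over $\mathcal K_\ell(H,g)$. Its rate is governed by $\sqrt\kappa$, where $\kappa$ is the condition number of $H+\sigma\|h_{\rm opt}\|I$ [2, 10].

To limit the size of the basis, Jia, Liang, Shen and Zhang [10], following [21], restart the process after $k$ steps. At the end of each cycle they minimize $m$ again over the last $p$ corrections. This nested structure comes from GMRESR [4, 20]. For a quadratic, plain restarting may need order $\kappa/k$ products per digit instead of $\sqrt\kappa$, and nesting is meant to recover the loss. It appears to do so: in one experiment of [10, Table 5.1], the number of products stays between 1066 and 1167 as $k$ runs from 20 to 150. No rate for the nested method is proved in [10].

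For linear systems, nested iterations are usually analyzed by treating the inner solver as a variable preconditioner [1, 6, 17, 19]. A square-root rate follows when the preconditioners are sufficiently close to a fixed one. Knyazev and Lashuk [11] showed that arbitrary positive definite preconditioners can slow flexible CG down to steepest descent, even with complete orthogonalization. Their preconditioners are chosen by an adversary at every step. In a nested Lanczos method only the matrix and one vector can be chosen, and every inner step is optimal. Güttel and Nyman [8] give sharp examples for flexible GMRES with inner GMRES in the setting of general matrices. Other recent lower bounds concern subspace methods on general strongly convex functions [12] and windowed Anderson acceleration [14]. To our knowledge, these results leave open whether untruncated nesting retains the speed of the Lanczos method on positive definite problems.

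The purpose of this paper is to address that question. The benchmark is the following property of the Lanczos method on a positive definite quadratic: *any* $\lceil\sqrt\kappa\rceil$ consecutive steps reduce the objective error tenfold. Let $s\le k$ be the dimension of the second Krylov subspace in the method of [10]. We prove three results.

1. For even $k$ and $p=\infty$, the nested method can stagnate for $\Omega(\kappa/k^2)$ cycles (Theorems 4.1 and 4.2). For quadratics this is the worst case of plain restarting, up to a constant. For fixed $k$, the cost of the nested method can thus be quadratic in that of the Lanczos method on the same problem. The stagnation follows a short phase of very fast convergence, so it occurs at a very small error level.
2. For convex models, $p=\infty$, $s\le1$ and fixed $k$, the square-root behavior survives up to logarithmic factors if the inner polynomials are uniformly definite (Theorem 3.1). They need not be close to each other.
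3. For $p\le\sqrt\kappa/(4k)$, a tenfold reduction can take $\Omega(\kappa/(k^2p))$ cycles (Theorem 5.1).

The lower bounds include the values $k=50$ and $s=2$ recommended in [10].

The paper is organized as follows. Section 2 states the method and reduces it to a linear iteration. Section 3 treats definite inner polynomials. The example with unlimited memory is constructed in section 4, finite memory is discussed in section 5, and section 6 concludes.

**Notation.** All norms are 2-norms, and arithmetic is exact. $\mathbb P_\ell$ is the set of real polynomials of degree at most $\ell$, and $T_\ell$ is the Chebyshev polynomial. We write $\mathcal K_\ell(A,x)=\{q(A)x:q\in\mathbb P_{\ell-1}\}$, with $\mathcal K_0=\{0\}$. The condition number of $A\succ0$ is $\kappa(A)$. Subspaces converge if their orthogonal projectors do.

## 2 The nested restarting Lanczos method

### 2.1 The model and the algorithm

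All models below have $H\succeq0$ and $g\ne0$, so $m$ is strictly convex. Put $R=\|h_{\rm opt}\|$, $\lambda_{\rm opt}=\sigma R$, $H_{\rm opt}=H+\lambda_{\rm opt}I$ and $\kappa=\kappa(H_{\rm opt})$. From $H_{\rm opt}h_{\rm opt}=-g$ one obtains the identity (see the proof of [10, Lemma 4.2])

$$m(h)-m(h_{\rm opt})=\frac12(h-h_{\rm opt})^{\rm T}H_{\rm opt}(h-h_{\rm opt})+\frac\sigma6(\|h\|-R)^2(2\|h\|+R). \tag{2.1}$$

The following is [10, Algorithm 2] with fixed dimensions $k\ge1$ and $0\le s\le k$, and memory $1\le p\le\infty$.

**Algorithm 1** (nested restarting Lanczos method). Set $h^{(0)}=0$. For $j=0,1,\dots$, perform the following cycle.

1. Set $r^{(j)}=\nabla m(h^{(j)})$.
2. Let $d^{(j)}$ minimize $m(h^{(j)}+d)$ over $d\in\mathcal K_k(H,r^{(j)})+\mathcal K_s(H,h^{(j)})$.
3. Let $h^{(j+1)}$ minimize $m$ over $h^{(j)}+{\rm span}\{d^{(i)}:i\ge0,\ j-p<i\le j\}$.

We denote the objective error by $\Gamma_j=m(h^{(j)})-m(h_{\rm opt})$. A cycle costs at least $k$ products with $H$, and by induction $h^{(j)}\in\mathcal K_{jk}(H,g)$.

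### 2.2 The linear iteration

Let $\sigma=0$, $s=0$ and $H=A\succ0$, and put $e_j=A^{1/2}(h_{\rm opt}-h^{(j)})$. Then $\Gamma_j=\|e_j\|^2/2$, and a cycle takes the following form.

- The *inner step* computes the orthogonal projection $d_j$ of $e_j$ onto $A\mathcal K_k(A,e_j)$. Its residual is $y_j=e_j-d_j=\pi_j(A)e_j$, where $\pi_j\in\mathbb P_k$ and $\pi_j(0)=1$.
- The *outer step* sets $\mathcal V_{j+1}={\rm span}\{d_i:i\ge0,\ j-p<i\le j\}$. The new error $e_{j+1}$ is the projection of $e_j$, or equivalently of $y_j$, onto $\mathcal V_{j+1}^\perp$.

We call this the *linear iteration*. For $p=\infty$ it is flexible CG with complete orthogonalization and $k$ inner CG steps. If $e_j$ is instead read as the residual of a linear system, it is GMRESR with $k$ inner GMRES steps.

For $p=\infty$, a cycle acts on *states* $(\mathcal V,e)$ with $e\perp\mathcal V$, and replaces $\mathcal V$ by $\mathcal V+{\rm span}\{d\}$. An actual run starts from $\mathcal V=\{0\}$.

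**Lemma 2.1.** *If $e_J\ne0$, then for each $j<J$ the vectors $Ae_j,\dots,A^ke_j$ are linearly independent, and $d_j\notin\mathcal V_j$. Hence the first $J$ cycles depend continuously on $A$ and on the initial state.*

*Proof.* If the vectors were dependent, the minimal polynomial of $e_j$ would have degree less than $k$. It does not vanish at zero, so $y_j=0$ and $e_{j+1}=0$, a contradiction. Next, $d_j\ne0$ because $e_j^{\rm T}Ae_j>0$. Thus $d_j^{\rm T}e_j=\|d_j\|^2>0$, while $e_j\perp\mathcal V_j$. Finally, a projector depends continuously on a linearly independent spanning set. □

The next lemma describes the inner step when one invariant subspace dominates.

**Lemma 2.2.** *Let $X=\mathcal K_k(A,x)$ be an invariant subspace of dimension $k$. Let $\pi_X\in\mathbb P_k$ vanish at the eigenvalues of $A|_X$, with $\pi_X(0)=1$. Suppose that $e=W\tilde x+b$, where $|W|\to\infty$, $\tilde x\in X$, $\tilde x\to x$, $b\perp X$ and $\|b\|=o(|W|)$. Then the residual polynomial $\pi$ of the inner step tends to $\pi_X$, and the component $y_X$ of $y$ in $X$ satisfies*

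$$y_X^{\rm T}\psi(A)\tilde x=-W^{-1}b^{\rm T}\pi(A)\psi(A)b\qquad\text{for all }\psi\in z\mathbb P_{k-1}. \tag{2.2}$$

*In particular, $y_X=O(\|b\|^2/|W|)$ and $\pi-\pi_X=O(\|b\|^2/W^2)$.*

*Proof.* The polynomial $\pi$ is unchanged by scaling $e$, and $e/W\to x$. The least squares problem at $x$ has full rank and the solution $\pi_X$, so $\pi\to\pi_X$. The normal equations are (2.2). Since $Ax,\dots,A^kx$ is a basis of $X$, they give the bound on $y_X$. The last bound follows from $y_X=W(\pi-\pi_X)(A)\tilde x$. □

### 2.3 Two reductions

The first reduction multiplies the cycle length by an integer. It uses a polynomial mapping, a standard device for orthogonal polynomials [5].

**Lemma 2.3.** *Given $A\succ0$, $e_0$ and an integer $l\ge1$, there are $\tilde A\succ0$ and $\tilde e_0$ with $\kappa(\tilde A)\le l^2\kappa(A)$ and the following property. For every $p$, the linear iteration with cycle length $lk$ for $(\tilde A,\tilde e_0)$ has the same error norms as that with cycle length $k$ for $(A,e_0)$.*

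*Proof.* We may assume $A={\rm diag}(x_i)$ and $\|A\|=1$. Let $T(z)=(1-T_l(1-2z))/2$, so that $T(0)=0$, $T'(0)=l^2$ and $T(z)\le l^2z$ on $[0,1]$. For $0<x\le1$, the equation $T(z)=x$ has $l$ roots $z_\nu(x)\in[x/l^2,1]$, counted with multiplicity, and $\sum_\nu1/z_\nu(x)=l^2/x$.

Let $\tilde A$ be diagonal with entries $z_\nu(x_i)$. Let $E$ map the $i$th unit vector to the vector whose $i$th block has the entries $(x_i/(l^2z_\nu(x_i)))^{1/2}$ and whose other blocks vanish. Then $E$ is an isometry, $T(\tilde A)E=EA$, and

$$E^{\rm T}\tilde Aq(\tilde A)E=A\hat q(A),\qquad \hat q(x)=l^{-2}\sum_\nu q(z_\nu(x)).$$

Any $q\in\mathbb P_{lk-1}$ can be written as $\sum_{i<k}T^iq_i$ with $q_i\in\mathbb P_{l-1}$. By Newton's identities, the power sums of the $z_\nu(x)$ of order less than $l$ do not depend on $x$. Hence $\hat q\in\mathbb P_{k-1}$.

If $y=\pi(A)e$ is the inner residual for $e$, it follows that $Ey=\pi(T(\tilde A))Ee$ is orthogonal to $\tilde A\mathcal K_{lk}(\tilde A,Ee)$. So it is the inner residual for $Ee$. The outer step also commutes with $E$, and we take $\tilde e_0=Ee_0$. □

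The second reduction restores the cubic term and the second Krylov subspace.

**Lemma 2.4.** *Suppose that the linear iteration for $(A,e_0)$, with parameters $k$ and $p$, has $e_J\ne0$ for some $J\ge1$. Let $0\le s\le k$, $\sigma>0$ and $\varepsilon>0$. There is a model (1.1) with $H\succ0$ and $\kappa\le\kappa(A)$ for which Algorithm 1 satisfies*

$$(1-\varepsilon)\frac{\|e_j\|^2}{\|e_0\|^2}\le\frac{\Gamma_{j+1}}{\Gamma_1}\le(1+\varepsilon)\frac{\|e_j\|^2}{\|e_0\|^2},\qquad 0\le j\le J, \tag{2.3}$$

*while the unrestarted Lanczos iterates satisfy*

$$m(h_\ell)-m(h_{\rm opt})\le\Gamma_j/10\qquad\text{if }j\le J+1\text{ and }\ell\ge jk+\lceil\sqrt{\kappa(A)}\rceil. \tag{2.4}$$

*Proof.* First take the cubic coefficient to be zero. Since $e_1\ne0$, the matrix $A$ is not a multiple of $I$. Choose a diagonal $k\times k$ matrix $A_0$ whose eigenvalues are distinct, lie between the extreme eigenvalues of $A$, and are not eigenvalues of $A$. Let $\pi_*(z)=\det(I-zA_0^{-1})$ and $H={\rm diag}(A_0,A)$. Choose $g$ so that

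$$H^{1/2}h_{\rm opt}=(W\mathbf 1,\ \pi_*(A)^{-1}e_0),$$

where $\mathbf 1$ is the vector of ones, and let $W\to\infty$.

By Lemma 2.2, $H^{1/2}(h_{\rm opt}-h^{(1)})\to(0,e_0)$ and $H^{1/2}d^{(0)}/W\to(\mathbf 1,0)$. Suppose that $H^{1/2}(h_{\rm opt}-h^{(j+1)})\to(0,e_j)$ for some $j<J$. Then $H^{1/2}h^{(j+1)}/W\to(\mathbf 1,0)$. After multiplication by $H^{1/2}$, the next inner subspace therefore converges to

$$\mathcal K_s(A_0,\mathbf 1)\oplus A\mathcal K_k(A,e_j),$$

which has the full dimension $s+k$. Thus $H^{1/2}d^{(j+1)}\to(0,d_j)$. The stored directions have linearly independent limits by Lemma 2.1, and the limit $(\mathbf 1,0)$ has no effect on the second block. Hence the next error tends to $(0,e_{j+1})$. By induction, (2.3) holds with strict inequalities for large $W$.

Next, $h^{(j)}\in\mathcal K_{jk}(H,g)$, and $\lceil\sqrt{\kappa(A)}\rceil$ steps of CG started at $h^{(j)}$ reduce $\Gamma_j$ by a factor of at most $4\exp(-4)<1/10$. This proves (2.4) with a strict inequality.

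Fix such a $W$. All spanning sets used in these cycles are linearly independent, apart from $\mathcal K_s(H,0)$ in the first cycle, which is always $\{0\}$. As $H\succ0$, the iterates and the optimal value depend continuously on the cubic coefficient. Both inequalities therefore persist for some coefficient $\sigma'>0$, and $\kappa\le\kappa(H)=\kappa(A)$. Finally, replacing $(g,\sigma')$ by $(tg,\sigma'/t)$ multiplies all iterates by $t$ and all objective errors by $t^2$. Take $t=\sigma'/\sigma$. □

## 3 Acceleration for definite inner polynomials

In this section $p=\infty$ and $s\le1$, so that

$$d^{(j)}=q_j(H)r^{(j)}+c_jh^{(j)},\qquad q_j\in\mathbb P_{k-1}.$$

We call cycle $j$ *$K$-definite* if the inner polynomial $q_j$ can be chosen so that $q_j(H)$ or $-q_j(H)$ is positive definite with condition number at most $K$.

Mutually orthogonal gradients imply acceleration, by an argument going back to Nemirovski [15]. Here each gradient comes with its own inner product. The next lemma shows that a large subset of the gradients still satisfies Bessel's inequality. It uses the logarithmic bound for triangular truncation [13], which also appears in the analysis of SOR [18].

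**Lemma 3.1.** *Let $N\ge2$ and $\Lambda=\lceil\log_2N\rceil$. Let $Q_1,\dots,Q_N$ belong to a linear space of symmetric matrices of dimension at most $k$, with $I\preceq Q_i\preceq KI$. Suppose that nonzero vectors $r_1,\dots,r_N$ satisfy $r_j^{\rm T}Q_ir_i=0$ for $i<j$. Then there is an index set $S$ with $|S|\ge N/(9kK\Lambda)^k$ such that*

$$\sum_{i\in S}\frac{(r_i^{\rm T}x)^2}{\|r_i\|^2}\le2K\|x\|^2\qquad\text{for all }x.$$

*Proof.* By Auerbach's lemma, the space has a basis $M_1,M_2,\dots$ with $\|M_l\|=1$ in which every coordinate of a matrix is bounded by its norm. Put $\rho=1/(4k\Lambda)$. The coordinate vectors of the $Q_i$ lie in a union of at most $(9kK\Lambda)^k$ cubes of side $\rho$. Let $S$ consist of the indices in a most populated cube, and let $Q$ be one of the matrices $Q_i$, $i\in S$.

Let $F$ have the columns $f_i=r_i/(r_i^{\rm T}Qr_i)^{1/2}$, $i\in S$. The matrix $G=F^{\rm T}QF$ has unit diagonal, and $\|F\|^2\le\|G\|$. For $i<j$ we have $G_{ij}=f_i^{\rm T}(Q-Q_i)f_j$. If $\mathcal T$ denotes the strictly upper triangular part, this gives

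$$\mathcal T(G)=\sum_lD_l\,\mathcal T(F^{\rm T}M_lF),$$

with diagonal matrices $D_l$ of norm at most $\rho$.

Repeated bisection of the index set writes $\mathcal T(Y)$ as a sum of at most $\Lambda$ matrices, each made of submatrices of $Y$ on disjoint rows and columns. Hence $\|\mathcal T(Y)\|\le\Lambda\|Y\|$, and

$$\|G\|\le1+2k\rho\Lambda\|G\|=1+\|G\|/2.$$

Thus $\|F^{\rm T}x\|^2\le2\|x\|^2$. The claim follows from $r_i^{\rm T}Qr_i\le K\|r_i\|^2$. □

**Theorem 3.1.** *Let $H\succeq0$, $p=\infty$ and $s\le1$. If $N\ge2$ of the cycles $j_0\le j<j_1$ of Algorithm 1 are $K$-definite, then*

$$\Gamma_{j_1}\le\frac{\sqrt{40K\kappa}\,\big(9kK\lceil\log_2N\rceil\big)^k}{N}\,\Gamma_{j_0}.$$

*Proof.* Assume $\Gamma_{j_1}>0$, and let $L=\|H_{\rm opt}\|\ge\lambda_{\rm opt}$. If $m(h)\le m(0)$, then (2.1) shows that $\lambda=\sigma\|h\|$ satisfies $2\lambda^3-3\lambda_{\rm opt}\lambda^2\le3L\lambda_{\rm opt}^2$. Hence $\lambda\le2L$, and $\|\nabla^2m\|\le5L$ on this sublevel set. A cycle does at least as well as an exact gradient line search, so

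$$\|r^{(j)}\|^2\le10L(\Gamma_j-\Gamma_{j+1}). \tag{3.1}$$

The gradient $r^{(j)}$ is orthogonal to ${\rm span}\{d^{(i)}:i<j\}$. This subspace contains $h^{(i)}$ for $i\le j$ and $q_i(H)r^{(i)}$ for $i<j$. After rescaling the matrices $q_i(H)$, Lemma 3.1 applies to the $K$-definite cycles and gives a set $S$.

Let $x=h^{(j_0)}-h_{\rm opt}$. For $j\in S$, convexity and orthogonality yield

$$\Gamma_{j_1}\le\Gamma_j\le(r^{(j)})^{\rm T}(h^{(j)}-h_{\rm opt})=(r^{(j)})^{\rm T}x.$$

Also $\|x\|^2\le2\kappa\Gamma_{j_0}/L$ by (2.1). By (3.1) and the Cauchy–Schwarz inequality,

$$\frac{\Gamma_{j_1}^2|S|^2}{10L\Gamma_{j_0}}\le\Gamma_{j_1}^2\sum_{j\in S}\frac1{\|r^{(j)}\|^2}\le2K\|x\|^2\le\frac{4K\kappa\Gamma_{j_0}}{L}.$$

This is the assertion. □

**Remark 3.1.** For fixed $k$ and $K$, a tenfold reduction takes $O(\sqrt\kappa\log^k(2\kappa))$ definite cycles. The same proof applies to untruncated flexible CG with any uniformly conditioned positive definite preconditioners from a linear space of dimension $k$. The slowdown of [11] therefore cannot occur, as $\kappa\to\infty$, within such a family of bounded dimension.

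## 4 Stagnation with unlimited memory

An optimal inner polynomial may change sign on a part of the spectrum that carries little weight. We exploit this for $k=2$. The outer step sees $Aq_j(A)$ only through its compression to $\mathcal V^\perp$. If $Aq_j(A)$ is indefinite, that compression can be positive definite with eigenvalues as small as order $\kappa^{-2}$.

We first construct a state in which this happens and in which the inner solver keeps choosing the same polynomial, up to a scalar factor. We then show that an actual run can come arbitrarily close to such a state.

### 4.1 A stagnating state

**Lemma 4.1.** *Let $N\ge2^{30}$ be an integer and $\tau=2^{-30}/N$. There are a diagonal matrix $A$ with spectrum in $[\tau/4,5]$ and a decomposition into coordinate subspaces $X_0\oplus X_1\oplus\dots\oplus X_M$, with $M\le\sqrt N/4$, such that the following hold.*

*(i) For $t\ge1$, $X_t$ is a plane on which $A={\rm diag}(\zeta,5)$ with $\zeta<5$. It has an orthonormal basis $v_t,x_t$ with sign patterns $(+,+)$ and $(+,-)$.*

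*(ii) There is a nonzero $e\in X_0+{\rm span}\{v_1,\dots,v_M\}$ such that $N$ cycles with $k=2$ and $p=\infty$, started from the state $({\rm span}\{x_1,\dots,x_M\},e)$, reduce $\|e\|^2$ exactly by half.*

*Proof.* Put $\eta=2^{-10}$, so that $\tau N=\eta^3$.

*Step 1: two-point distributions.* Let $\Phi(z)=z(4-z)$, and let $z_\pm(\beta)=2\pm\sqrt{4-\beta}$ be the solutions of $\Phi(z)=\beta$. Put

$$\zeta=z_-(\tau)\in[\tau/4,\tau/3],\qquad\theta=\zeta/\tau-\tau\in(0,1/3).$$

For $0<\beta\le1$ we define a probability measure $\nu_\beta$ on two points.

- If $\beta\ge\tau$, it is the measure on $\{z_-(\beta),z_+(\beta)\}$ with mean $\theta\beta+\beta^2$. This number is less than $z_+(\beta)$. It is at least $z_-(\beta)$, because $z_-(\beta)/\beta=1/z_+(\beta)$ equals $\theta+\beta$ at $\beta=\tau$ and has derivative less than one.
- If $\beta<\tau$, it gives mass $\omega=(\tau-\beta)/(\tau+5)$ to the point $5$ and mass $1-\omega$ to $\zeta$.

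Since $\Phi(\zeta)=\tau$ and $\Phi(5)=-5$, in both cases $\int\Phi\,d\nu_\beta=\beta$. Define $Z,U,V,C$ by

$$\int z\,d\nu_\beta=Z(\beta)=\theta\beta+\beta^2+U(\beta),\qquad\int\Phi^2d\nu_\beta=\beta^2+V(\beta),\qquad\int z\Phi\,d\nu_\beta=\beta Z(\beta)-C(\beta). \tag{4.1}$$

The functions $U,V,C$ vanish for $\beta\ge\tau$. For $\beta<\tau$,

$$Z=\zeta+\omega(5-\zeta),\qquad V=(\tau-\beta)(\beta+5),\qquad C=V\,\frac{5-\zeta}{\tau+5}.$$

All four functions are therefore continuous, and

$$0\le U\le2\tau,\qquad0\le V\le6\tau,\qquad4(\tau-\beta)_+\le C\le5\tau. \tag{4.2}$$

*Step 2: the compressed matrix.* Let $w_0,\dots,w_{2N-1}$ be the unit vectors of $\mathbb R^{2N}$, and put

$$a_j=\sum_{i\ge j}w_i,\qquad b_0=w_0,\qquad b_j=w_j-w_{j-1}\quad(j\ge1).$$

Then $b_i^{\rm T}a_j=\delta_{ij}$. For parameters $\gamma_j\in[\eta/16,32\eta]$, with $\gamma_j=\eta$ for $j\ge N$, define

$$B=\sum_{j=0}^{2N-1}\gamma_jb_jb_j^{\rm T}.$$

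This is the classical parametrization of a tridiagonal matrix by its CG errors and residuals [9]. We have $0\prec B\preceq I/8$. With $\alpha_j=\gamma_j\|b_j\|^2\le1/16$ and $\gamma_{-1}=0$, direct calculation gives, for $j<N$,

$$Ba_j=\gamma_jb_j,\qquad a_j^{\rm T}(\alpha_jI-B)Ba_j=0,\qquad a_j^{\rm T}(\alpha_jI-B)B^2a_j=-\gamma_j^2(\gamma_{j-1}+\gamma_{j+1}). \tag{4.3}$$

Let $M$ be the number of eigenvalues of $B$ below $\tau$. The $i$th smallest eigenvalue of $\sum_jb_jb_j^{\rm T}$ is

$$4\sin^2\frac{(2i-1)\pi}{8N+2}\ge\frac{i^2}{9N^2}.$$

Hence $\eta M^2/(144N^2)\le\tau$, so $M\le12\eta\sqrt N\le\sqrt N/4$.

Let $P$ be the spectral projector of $B$ for $(0,\tau/2]$. We claim that

$$\|Pa_j\|^2\ge N/4\qquad(j<N). \tag{4.4}$$

The vector $u=\sum_ia_i=\sum_i(i+1)w_i$ satisfies

$$\|u\|^2\le4N^3,\qquad u^{\rm T}a_j\ge3N^2/2,\qquad u^{\rm T}Bu=\sum_i\gamma_i\le64\eta N.$$

Thus $\|(I-P)u\|^2\le128N^2/\eta^2$. Since $\|a_j\|^2\le2N$ and $N\ge2^{30}$,

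$$u^{\rm T}Pa_j\ge3N^2/2-16N^{3/2}/\eta\ge N^2,$$

and (4.4) follows.

*Step 3: choice of the parameters.* Put $t_j=\alpha_j+a_j^{\rm T}V(B)a_j/\gamma_j>0$. By (4.3),

$$a_j^{\rm T}\big[t_jB-B^2-V(B)\big]a_j=0. \tag{4.5}$$

We shall choose the $\gamma_j$ so that also

$$a_j^{\rm T}\big[(t_jI-B)Z(B)+C(B)\big]a_j=0\qquad(j<N). \tag{4.6}$$

By (4.1) and (4.3), this is equivalent to $\gamma_j^2(\gamma_{j-1}+\gamma_{j+1})=F_j$, where

$$F_j=a_j^{\rm T}C(B)a_j+\frac{a_j^{\rm T}Z(B)a_j}{\gamma_j}\,a_j^{\rm T}V(B)a_j+a_j^{\rm T}(\alpha_jI-B)U(B)a_j.$$

We bound the three terms using (4.2), (4.4) and $\|a_j\|^2\le2N$.

- The first lies in $[\eta^3/2,10\eta^3]$.
- The second lies in $[0,12\eta^3]$, because $0\le a_j^{\rm T}Z(B)a_j/\gamma_j\le\theta+\alpha_j+64\eta^2<1$.
- The third has modulus at most $\eta^3/4$, because $|\alpha_j-\beta|\le1/16$ on the support of $U$.

Hence $\eta^3/4\le F_j\le23\eta^3$. Since $\eta/16\le\gamma_{j-1}+\gamma_{j+1}\le64\eta$, the continuous map

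$$(\gamma_j)_{j<N}\longmapsto\Big(\sqrt{F_j/(\gamma_{j-1}+\gamma_{j+1})}\Big)_{j<N}$$

sends the cube $[\eta/16,32\eta]^N$ into itself. By Brouwer's theorem it has a fixed point, and this point satisfies (4.6).

*Step 4: the matrix $A$.* The matrix $B$ is unreduced tridiagonal, so its eigenvalues are simple. For each eigenvalue $\beta$, take a plane on which $A$ is diagonal, with the two points of $\nu_\beta$ as its entries in increasing order. Let $v_\beta$ be the unit vector in this plane whose entries are the square roots of the two masses.

The $M$ planes with $\beta<\tau$ are $X_1,\dots,X_M$, with these vectors as $v_1,\dots,v_M$. The other planes make up $X_0$. Choose $x_t$ as in (i), and put $\mathcal W={\rm span}\{x_1,\dots,x_M\}$.

Let $E$ be the isometry that maps a unit eigenvector of $B$ for $\beta$ to $v_\beta$. Its range is orthogonal to $\mathcal W$. For a polynomial $\psi$, the matrix $E^{\rm T}\psi(A)E$ is the function $\beta\mapsto\int\psi\,d\nu_\beta$ evaluated at $B$. Therefore (4.5) and (4.6) say that $(I-\Phi(A)/t_j)Ea_j$ is orthogonal to both $\Phi(A)Ea_j$ and $AEa_j$. These two vectors span $A\mathcal K_2(A,Ea_j)$, so the inner step at $Ea_j$ returns

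$$d=\Phi(A)Ea_j/t_j.$$

Moreover, $\Phi(A)v_\beta-\beta v_\beta$ is zero for $\beta\ge\tau$ and belongs to $\mathcal W$ for $\beta<\tau$. Modulo $\mathcal W$, the vector $d$ thus equals $(\gamma_j/t_j)Eb_j$. Starting from $e=Ea_0$, induction shows that the state after $j\le N$ cycles is

$$\big(\mathcal W+E\,{\rm span}\{w_0,\dots,w_{j-1}\},\ Ea_j\big).$$

Since $\|a_j\|^2=2N-j$, this proves (ii). □

### 4.2 Reaching the state

We now place the vectors $x_t$ in the memory, at a cost of two cycles each. The first cycle removes a very large multiple of $x_t$ from the error. An auxiliary component perturbs this cycle so that it leaves behind a prescribed multiple of $v_t$. The second cycle removes the auxiliary component.

Let $X_t,v_t,x_t$ be as in Lemma 4.1. Append coordinate planes $Y_1,\dots,Y_M$, and let $x_t'=(1,1)^{\rm T}\in Y_t$. For $0\le t\le M$ define

$$\mathcal W_t={\rm span}\{x_i,x_i':i\le t\},\qquad\mathcal E_t=X_0\oplus{\rm span}\{v_i:i\le t\}\oplus\bigoplus_{i>t}(X_i\oplus Y_i).$$

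**Lemma 4.2.** *Let $A\succ0$ be any diagonal matrix on the enlarged space such that*

*(a) its eigenvalues are simple, and are in increasing order on each $X_t$, $t\ge1$;*

*(b) its eigenvalues on the $Y_t$ exceed all its other eigenvalues;*

*(c) $v_i^{\rm T}\pi_{X_t}(A)v_i\ne0$ for $1\le i<t\le M$.*

*Let $k=2$ and $p=\infty$. Then for $0\le t\le M$ and $e\in\mathcal E_t$, the state $(\mathcal W_t,e)$ is a limit of states reached in $2t$ cycles from an empty memory.*

*Proof.* The case $t=0$ is trivial. Assume the claim for $t-1$, and drop the index $t$ from $X,Y,v,x,x'$. Let $\Pi$ be the projector onto $\mathcal W_{t-1}^\perp$, and let $\mathcal E'$ be the orthogonal complement of $X\oplus Y$ in $\mathcal E_{t-1}$. Write the target as $e=\mu v+e'$ with $e'\in\mathcal E'$. By density, we may assume $\mu\ne0$.

For a polynomial $\pi$, the map $\Pi\pi(A)$ acts diagonally on $\mathcal E'$. It multiplies $v_i$, $i<t$, by $v_i^{\rm T}\pi(A)v_i$, and it multiplies the remaining coordinate vectors by values of $\pi$ at eigenvalues. By (a)–(c), it is invertible on $\mathcal E'$ for $\pi=\pi_X$ and for $\pi=\pi_Y$. Choose $r\in\mathcal E'$ with

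$$\Pi\pi_Y(A)\Pi\pi_X(A)r=e'.$$

Let $x''=\pi_X(A)^{-1}x'$, with the inverse taken on $Y$. For a constant $c\ne0$ to be chosen, consider the state $(\mathcal W_{t-1},e_D)$ with

$$e_D=cD^2x+Dx''+r\in\mathcal E_{t-1},\qquad D\to\infty.$$

*First cycle.* Apply Lemma 2.2 with $W=cD^2$ and $b=Dx''+r$. It gives $\pi-\pi_X=O(D^{-2})$, and the inner residual is

$$y=c^{-1}u+Dx'+\pi_X(A)r+o(1).$$

Here $u\in X$ is determined by

$$u^{\rm T}\psi(A)x=-(x'')^{\rm T}\pi_X(A)\psi(A)x''\qquad(\psi\in z\mathbb P_1).$$

Let $\xi_1<\xi_2$ be the eigenvalues on $X$. By (b), the right-hand side is negative for $\psi=z(z-\xi_2)$ and for $\psi=z(z-\xi_1)$. As $x$ has sign pattern $(+,-)$, both entries of $u$ are positive.

The correction $d=e_D-y$ satisfies $d/(cD^2)\to x$. Since $y\perp d$ and $\Pi e_D=e_D$,

$$(\Pi y)^{\rm T}\Pi d=\|(I-\Pi)y\|^2=O(1).$$

The outer step therefore changes $\Pi y$ by only $O(D^{-2})$. The new error is

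$$Dx'+c^{-1}u+\Pi\pi_X(A)r+o(1).$$

*Second cycle.* Apply Lemma 2.2 to the plane $Y$, with $W=D$ and bounded $b$. The inner residual converges to

$$c^{-1}\pi_Y(A)u+\pi_Y(A)\Pi\pi_X(A)r,$$

and the correction divided by $D$ converges to $x'$. Thus the memory converges to $\mathcal W_t$, and the error converges to

$$c^{-1}\big(v^{\rm T}\pi_Y(A)u\big)\,v+e'.$$

The coefficient $v^{\rm T}\pi_Y(A)u$ is positive, because $u$ and $v$ have positive entries and $\pi_Y(\xi_i)>0$. It does not depend on $c$, so we can choose $c$ to make the limit equal to $e$.

For large $D$ the error after these two cycles is nonzero. By the induction hypothesis and Lemma 2.1, the resulting state is a limit of states reached in $2t$ cycles. Letting $D\to\infty$ completes the proof. □

### 4.3 The lower bound

**Theorem 4.1.** *Let $k\ge2$ be even and let $N\ge2^{30}$ be an integer. There are $A\succ0$ with $\kappa(A)\le2^{34}k^2N$, a vector $e_0$ and an index $j_0\le\sqrt N/2$ such that the linear iteration with $p=\infty$, started with an empty memory, satisfies*

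$$\|e_{j_0+N}\|^2>\tfrac25\|e_{j_0}\|^2.$$

*Proof.* Let $k=2$. Enlarge the matrix of Lemma 4.1 by planes $Y_t$ with eigenvalues in $(6,7)$. These planes are invariant and orthogonal to $e$. Hence $N$ cycles from $(\mathcal W_M,e)$ still reduce $\|e\|^2$ exactly by half.

An arbitrarily small change of the diagonal makes the eigenvalues simple and ensures (c), since these requirements exclude only the zero sets of finitely many nonzero polynomials. By Lemma 2.1, we can make this change while keeping the spectrum in $[\tau/5,7]$ and the ratio of the squared errors above $2/5$.

By Lemma 4.2, some actual run is as close as we wish to $(\mathcal W_M,e)$ after $j_0=2M$ cycles. By Lemma 2.1 again, its next $N$ cycles also have a ratio above $2/5$. The condition number is at most $35/\tau\le2^{36}N$.

For general even $k$, apply Lemma 2.3 with $l=k/2$. □

**Theorem 4.2.** *Let $k\ge2$ be even, $0\le s\le k$ and $\sigma>0$, and let $N\ge2^{30}$ be an integer. There are a model (1.1) with $H\succ0$ and $\kappa\le2^{34}k^2N$, and an index $j_0\le\sqrt N$, such that*

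*(i) Algorithm 1 with $p=\infty$ has $\Gamma_{j_0+N}\ge\Gamma_{j_0}/3>0$;*

*(ii) the unrestarted Lanczos method attains an objective error of at most $\Gamma_{j_0}/10$ within $2^{18}k\sqrt N$ steps.*

*In particular, Algorithm 1 needs more than $kN$ products to reach the tolerance in (ii).*

*Proof.* Apply Lemma 2.4 to the run in Theorem 4.1, with $\varepsilon=1/20$, and increase $j_0$ by one. Part (i) follows from (2.3), and part (ii) from (2.4). □

**Remark 4.1.** Every cycle of the linear iteration multiplies $\|e_j\|$ by at most

$$T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}\le\frac1{1+2k^2/\kappa}.$$

The length of the stagnation in Theorem 4.1 is therefore of the largest possible order. The argument for (2.4) also gives the same separation between GMRESR and full GMRES, and between flexible CG and CG. We have not tried to optimize the constants.

**Remark 4.2.** Lemma 4.2 uses widely separated weights, so $\Gamma_{j_0}/\Gamma_0$ is extremely small, and we give no lower bound for it. Theorem 4.2 rules out an accelerated rate that holds from every cycle onward. It also rules out any subquadratic bound on the cost in terms of the Lanczos cost alone. It does not rule out a bound of the form $\Gamma_j\le C\exp(-cjk/\sqrt\kappa)\,\Gamma_0$ for $p=\infty$.

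## 5 Finite memory

For short memories there is a simpler obstruction: the directions can repeat periodically. Here $k$ is arbitrary, and the slow rate persists for as long as we wish.

**Theorem 5.1.** *Let $k\ge1$, $0\le s\le k$, $\sigma>0$, $1\le p<\infty$ and $\bar\kappa\ge16k^2p^2$. For every $J\ge1$ there is a model (1.1) with $H\succ0$ and $\kappa\le\bar\kappa$ for which Algorithm 1 satisfies*

$$\Gamma_{j+1}\ge\frac12\exp\Big(-\frac{32k^2p}{\bar\kappa}\,j\Big)\Gamma_1,\qquad0\le j\le J.$$

*Proof.* Put $\rho=\bar\kappa/(16k^2p)\ge p$. Let $w_0,\dots,w_p$ be the unit vectors of $\mathbb R^{p+1}$, and set

$$a_j=\sum_{j\le i<p}w_i+\sqrt\rho\,w_p,\qquad0\le j\le p.$$

The dual basis is $b_0=w_0$, $b_j=w_j-w_{j-1}$ for $0<j<p$, and $b_p=w_p/\sqrt\rho-w_{p-1}$. Let $A=\sum_jb_jb_j^{\rm T}$. Then $\|A\|\le4$, and $A^{-1}=\sum_ja_ja_j^{\rm T}$ has norm at most $(p+1)(\rho+p)\le4p\rho$. Thus $\kappa(A)\le\bar\kappa/k^2$.

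Run the linear iteration with cycle length one from $e_0=a_0$. Since $Aa_j=b_j$, the first $p$ cycles give $e_j=a_j$. From then on, with indices taken modulo $p+1$, the memory in cycle $j$ is spanned by all the $b_i$ except $b_{j+1}$. So $e_{j+1}$ is the projection of $e_j$ onto the line through $a_{j+1}$.

A passage from $a_j$ to $a_{j+1}$ with $j<p$ multiplies the squared error by at least $\rho/(\rho+1)\ge\exp(-1/\rho)$. The passage from $a_p$ to $a_0$, which ends each period, multiplies it by $\rho/(\rho+p)\ge\exp(-p/\rho)$. Hence $\|e_j\|^2\ge\exp(-2j/\rho)\|e_0\|^2$ for all $j$. Now apply Lemma 2.3 with $l=k$, and then Lemma 2.4. □

The two lower bounds can be combined. Let $\mathcal N$ be the supremum of the number of cycles needed to pass from $\Gamma_j$ to at most $\Gamma_j/10$. The supremum is taken over all $j$ and all convex models with $\kappa\le\bar\kappa$.

**Corollary 5.1.** *There is an absolute constant $c>0$ such that, for even $k$, $0\le s\le k$, $1\le p\le\infty$ and $\chi=\bar\kappa/k^2\ge2^{64}$,*

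$$\mathcal N\ge c\,\max\{\chi/p,\ \min(p,\chi)\}.$$

*Proof.* If $p\le\sqrt\chi/4$, Theorem 5.1 gives $\mathcal N\ge\chi/(32p)$, and $\chi/p\ge p$. Otherwise, take $N=\lfloor2^{-34}\chi\rfloor$ in Theorem 4.2. The first $p$ cycles coincide with those for unlimited memory, so

$$\mathcal N\ge\min(p,N)-\sqrt N\ge\tfrac12\min(p,N).$$

In this case $\chi/p\le16\min(p,\chi)$, and the claim follows. □

The Lanczos benchmark corresponds to $\mathcal N=O(\sqrt\chi)$. For even $k$, it can therefore hold only if $p$ is within constant factors of $\sqrt{\bar\kappa}/k$. No memory chosen independently of the condition number, finite or infinite, attains it.

## 6 Conclusions

Keeping every correction does not guarantee that a restarted Lanczos method recovers the speed of the unrestarted one. For even cycle lengths, the nested method can stagnate on a strongly convex model for a number of cycles of order $\kappa/k^2$. The same is true of untruncated GMRESR and of flexible CG with inner CG. The example relies on an inner polynomial that changes sign on the spectrum. For convex models with $p=\infty$, $s\le1$ and fixed $k$, uniform definiteness of the inner polynomials restores the square-root behavior up to logarithmic factors.

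Two questions about unlimited memory remain open. The first is whether the same stagnation occurs for odd $k\ge3$. The second is whether an accelerated bound holds when the error is measured only against its initial value.

## References

[1] O. Axelsson and P. S. Vassilevski. A black box generalized conjugate gradient solver with inner iterations and variable-step preconditioning. *SIAM J. Matrix Anal. Appl.*, 12:625–644, 1991.

[2] Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Rev.*, 62:395–436, 2020.

[3] C. Cartis, N. I. M. Gould, and P. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Math. Program.*, 127:245–295, 2011.

[4] E. de Sturler. Nested Krylov methods based on GCR. *J. Comput. Appl. Math.*, 67:15–41, 1996.

[5] J. S. Geronimo and W. Van Assche. Orthogonal polynomials on several intervals via a polynomial mapping. *Trans. Amer. Math. Soc.*, 308:559–581, 1988.

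[6] G. H. Golub and Q. Ye. Inexact preconditioned conjugate gradient method with inner-outer iteration. *SIAM J. Sci. Comput.*, 21:1305–1320, 1999.

[7] N. I. M. Gould, S. Lucidi, M. Roma, and P. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM J. Optim.*, 9:504–525, 1999.

[8] S. Güttel and L. Nyman. Flexible GMRES converges in two phases. arXiv:2604.27971, 2026.

[9] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 49:409–436, 1952.

[10] X. Jia, X. Liang, C. Shen, and L.-H. Zhang. Solving the cubic regularization model by a nested restarting Lanczos method. *SIAM J. Matrix Anal. Appl.*, 43:812–839, 2022.

[11] A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 29:1267–1280, 2007.

[12] I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

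[13] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34:43–68, 1970.

[14] G. Lerman and T. Zhang. When windowed Anderson acceleration converges faster. arXiv:2610.30073, 2026.

[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[16] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108:177–205, 2006.

[17] Y. Notay. Flexible conjugate gradients. *SIAM J. Sci. Comput.*, 22:1444–1460, 2000.

[18] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255, 1994.

[19] V. Simoncini and D. B. Szyld. Flexible inner-outer Krylov subspace methods. *SIAM J. Numer. Anal.*, 40:2219–2239, 2003.

[20] H. A. van der Vorst and C. Vuik. GMRESR: a family of nested GMRES methods. *Numer. Linear Algebra Appl.*, 1:369–386, 1994.

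[21] L.-H. Zhang and C. Shen. A nested Lanczos method for the trust-region subproblem. *SIAM J. Sci. Comput.*, 40:A2005–A2032, 2018.
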